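\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}{\operatorname{av}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Mixed Polling with Arbitrary Rerouting\\ and Non-Poisson Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server tours a circle at constant speed and gives gated service to users, who may then be rerouted for further services. Kavitha and Combes computed the mean workload of this system for Poisson arrivals, a bounded number of independent reroutings, and service times with sufficiently small second moments. We allow an arbitrary joint law for the number, locations and durations of the services of a user, different users being independent and identically distributed. The arrival stream is stationary and ergodic and has a square integrable martingale decomposition.

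We give a necessary and sufficient condition for the long-run mean workload to be finite, together with an explicit formula. The formula is exact for Poisson and batch Poisson arrivals. For finite-state Markovian arrivals, and for renewal arrivals with bounded mean residual life, its error is bounded uniformly in the load. For finite-state Markovian arrivals and positive first service times, the absolute error tends to zero as the service times are scaled up to full load, although the workload diverges. For Poisson arrivals we also obtain the law of the workload and decide which of its moments are finite. A message ferry and a waste collector illustrate the results.
\end{abstract}

\section{Introduction}

In a polling system one server visits a set of locations in turn, and does no work while it travels between them. The locations may form a finite set, a continuum, or a combination of the two. The last case is called \emph{mixed polling}. With \emph{rerouting}, a user who has been served at one location may ask for another service elsewhere.

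Kavitha and Combes \cite[Theorem 1]{KC} found the stationary mean workload of a mixed polling system with rerouting. Their theorem assumes that:
\begin{enumerate}
\item the second moments of the service times lie below an unspecified threshold;
\item the number of reroutings is bounded, and successive locations are independent;
\item each location law consists of finitely many atoms and a continuous density, and mean service times are continuous in the location;
\item arrivals are Poisson, and the system is stationary and ergodic.
\end{enumerate}
They describe unbounded rerouting as a non-trivial extension, and point out that their proofs depend heavily on Poisson arrivals.

\medskip\noindent\textit{Our contribution:}
We keep the constant speed, the gated discipline and the independence of different users. We remove assumptions 1--3 and weaken assumption 4.
\begin{itemize}
\item Theorem \ref{T1} covers stationary ergodic arrivals with a square integrable martingale decomposition. It determines exactly when the mean workload is finite, and expresses it as an explicit quantity $V^*$ plus one correction term. The correction is zero for batch Poisson arrivals. When the corrector in the decomposition is bounded, the correction has a bound that is uniform in the load and is attained by an example.
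\item Theorem \ref{T2} shows that the correction vanishes in heavy traffic for finite-state Markovian arrivals and positive first service times. Thus $V^*$ gives both the diverging term and the constant term of the mean workload.
\item Theorem \ref{T3} gives, for Poisson arrivals, the law of the workload and a necessary and sufficient condition for each of its positive moments to be finite.
\end{itemize}
We also correct one coefficient in the formula of \cite{KC}.

\subsection*{Applications}
We return to the two applications of \cite{KC}. For the message ferry we allow unlimited retransmissions and dependent transfer times. For the waste collector, the choice of collection point changes the workload by a bounded amount, which a first-order heavy traffic limit cannot detect. Theorem \ref{T2} is precise enough to compare collection points under Markovian arrivals.

\subsection*{Related Work}
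Boxma and Groenendijk \cite{BG} proved the work decomposition and pseudo-conservation law for Poisson polling systems. Sidi, Levy and Fuhrmann \cite{SLF} treated finitely many queues with Markovian routing; see also \cite{BMW1}. Continuous systems without rerouting are analyzed in \cite{KS,CS,El,KA}. Engels, Adan, Boxma and Resing \cite{EABR} allow batch Poisson arrivals with a non-uniform density. Existence of moments in discrete polling systems is studied in \cite{HDP}.

For non-Poisson input to finitely many queues, Bertsimas and Mourtzinou \cite{BM} obtain decompositions which are exact for mixed generalized Erlang arrivals and asymptotically exact for renewal arrivals. Van der Mei and Winands \cite{MW} find the leading heavy traffic term of the mean delay for renewal arrivals. With routing, heavy traffic limits for renewal arrivals are conjectured in \cite{BMW2}. These models have random switchover times and a separate stream for each queue, which ours does not. We know of no earlier explicit formula for non-Poisson polling whose absolute error is proved to vanish in heavy traffic.

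Several of our tools are borrowed. Squaring the workload goes back to Kingman \cite{Ki}, and Miyazawa \cite{Mi} applied rate conservation to vacation queues. The martingale decomposition is Gordin's \cite{Go}; correctors of this kind are used for modulated queues in \cite{GHHS,HG}. The mean distance travelled to reach a user appears in \cite[Lemma 3]{EABR}. The families in Section \ref{S7} are those of \cite{FC,Re}, and the product form in Theorem \ref{T3} is an instance of the decomposition of \cite{BG}.

Section \ref{S2} contains the model and the results. Sections \ref{S3} and \ref{S4} treat the applications, and Sections \ref{S5}--\ref{S7} contain the proofs. One estimate is deferred to Appendix A.

\section{Mixed Polling Systems}\label{S2}

We measure distance in travel time, so the circle is $\mathbb R/r\mathbb Z$, where $r>0$ is the duration of a tour without stops. Let $X_t$ be the total distance covered by time $t$. Thus the server moves along the half line, at speed one whenever it is not serving. Unless stated otherwise, the system starts empty with $X_0=0$. Let $D(x,q)\in(0,r]$ be the forward distance from $x$ to $q$ modulo $r$, with $D(q,q)=r$.

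Each user has an \emph{itinerary} $\xi$. It consists of an entry point $Q_0$, a finite random number $K\ge1$ of services, service times $B_0,\dots,B_{K-1}\ge0$, and lags $0=L_0\le\dots\le L_{K-1}$. Their joint law is arbitrary. A user arriving at time $t$ has service $k$ \emph{booked} at the point
\[
X_t+D(X_t,Q_0)+L_k
\]
of the half line. Its location on the circle is $Q_k=Q_0+L_k \bmod r$. At each point the server performs all services booked there, in a fixed order compatible with the itineraries, and then moves on. Since $D>0$, service is gated. A user rerouted to the same location may be served again at once or a cycle later, according to the lags.

Users arrive at times $0<T_1\le T_2\le\cdots$, with counting process $N_t$ and rate $\lambda\in(0,\infty)$. We assume the following.

\medskip\noindent\textbf{(A)} There are a filtration $(\G_t)$ and a c\`adl\`ag process $H$ such that $N$ and $H$ are adapted and
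\[
M_t:=N_t-\lambda t+H_t-H_0
\]
is a martingale. The process $H$ and the increments of $N$ are jointly stationary and ergodic, with $EH_0=0$ and $EH_0^2+EN_1^2<\infty$. The itineraries $\xi_1,\xi_2,\dots$ are i.i.d.\ and independent of $\G_\infty$.

\medskip
We call $H$ the \emph{corrector}. Define $c^2$ by $EM_t^2=\lambda c^2t$; equivalently, $c^2=\lim_t\Var N_t/(\lambda t)$. By Doob's inequality $H^*:=\sup_{0\le s\le r}|H_s|$ is square integrable. The main examples are these.
\begin{itemize}
\item For Poisson arrivals, possibly in i.i.d.\ batches of finite variance, $H=0$.
\item A \emph{Markovian arrival process} (MAP) is driven by a stationary irreducible Markov chain $J$ on a finite set. Each transition brings one user or none, and self-transitions are allowed. Let $\lambda_i$ be the arrival rate in state $i$ and $\mathcal Q$ the generator. Then $H_t=h(J_t)$, where $h$ is the centered solution of $\mathcal Qh(i)=\lambda-\lambda_i$.
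\item For a stationary renewal process whose gaps have a finite third moment, let $m_t$ be the conditional mean time to the next arrival given the past. Then $H_t=\lambda(Em_0-m_t)$. Indeed $N_t-\lambda T_{N_t+1}$ is a martingale when each gap is revealed at its start, and we project it on the natural filtration. If the mean residual life never exceeds the mean gap, then $|H|\le1$.
\end{itemize}

\noindent\underline{\bf Notations:} For an itinerary put
\[
S=\sum_kB_k,\qquad R(u)=\sum_kB_k1\{L_k>u\},\qquad \Lambda=\sum_kB_kL_k=\int_0^\infty R(u)\,du .
\]
A subscript $n$ refers to user $n$. We assume $0<b:=ES<\infty$ and set $\rho=\lambda b$ and $\sigma^2=\lambda(\Var S+c^2b^2)$. Identifying the circle with $(0,r]$, define
\[
\mu(A)=E[S;Q_0\in A],\qquad \varrho(A)=\lambda E\sum_kB_k1\{Q_k\in A\},\qquad f(x)=E[S\,D(x,Q_0)].
\]
The following process counts the passages of the server over entry points, weighted by work:
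\begin{equation}\label{Gamma}
\Gamma_t=r\int\#\{j\ge0:q+jr\le X_t\}\,\mu(dq)=f(X_t)-f(0)+bX_t .
\end{equation}

\subsection{Main Results}
The \emph{workload} $V_t$ is the total remaining duration of all booked services. Put
\[
\bar V(t)=\frac1t\int_0^tEV_s\,ds
\]
and
\begin{equation}\label{formula}
V^*=\frac{\sigma^2}{2(1-\rho)}+\frac{\rho r}{2}+\frac{\lambda}{1-\rho}\left(\int f\,d\varrho+E\Lambda\right).
\end{equation}
The \emph{state} consists of the server position modulo $r$ and the outstanding services, located relative to the server. A \emph{stationary regime} is a version of the system whose initial state is $\G_0$-measurable and has finitely many users, and whose state is stationary and ergodic jointly with the arrivals and $H$.

\begin{thm}\label{T1}
Assume (A).

(a) If $\rho\ge1$, or $ES^2=\infty$, or $E\Lambda=\infty$, then $\bar V(t)\to\infty$.

(b) If $\rho<1$ and $ES^2+E\Lambda<\infty$, then as $t\to\infty$
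\begin{equation}\label{identity}
\bar V(t)=V^*+\frac{1}{(1-\rho)t}\,E\int_{(0,t]}H_{s-}\,d\Gamma_s+o(1).
\end{equation}
For every $1\le p\le\infty$,
\begin{equation}\label{bound}
\limsup_{t\to\infty}|\bar V(t)-V^*|\le b\,\|H^*\|_p\,(1-\rho)^{-1/p}.
\end{equation}
In particular the error is at most $b\|H_0\|_\infty$, and $\bar V(t)\to V^*$ for batch Poisson arrivals.

(c) Under the conditions of (b), relations \eqref{identity} and \eqref{bound} also hold in every stationary regime, where $\bar V(t)=EV_0$.
\end{thm}

\begin{thm}\label{T2}
Fix $r$, a MAP, and an itinerary law with service times $B_k^\circ$ such that $\lambda ES^\circ=1$, $E(S^\circ)^2+E\Lambda^\circ<\infty$ and $B_0^\circ>0$ almost surely. For the systems with service times $B_k=\rho B_k^\circ$,
\[
\lim_{\rho\uparrow1}\ \limsup_{t\to\infty}|\bar V(t)-V^*|=0 .
\]
\end{thm}

For $p\ge0$ let $\phi_p(z)=z$ on $[0,1]$ and $\phi_p(z)=z^p$ on $(1,\infty)$. Put $\mathcal I_p=E\int_0^\infty\phi_p(R(u))\,du$.

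\begin{thm}\label{T3}
Let arrivals be Poisson and let $\rho<1$.

(a) The laws $t^{-1}\int_0^tP(V_s\in\cdot)\,ds$ converge weakly on $[0,\infty]$ to the law of a variable $V$ satisfying, for $\theta>0$,
\begin{equation}\label{LT}
Ee^{-\theta V}=\frac{(1-\rho)\theta}{\theta-\lambda(1-Ee^{-\theta S})}\cdot\frac1r\int_0^r\exp\Big(-\int_{-\infty}^x\psi_x(y)\,dy\Big)dx .
\end{equation}
Here $\psi_x$ is the unique bounded nonnegative Borel function with $\psi_x(y)=\theta$ for $y>x$ and
\begin{equation}\label{psi}
\psi_x(y)=\lambda\Big(1-E\exp\Big[-\sum_kB_k\,\psi_x\big(y+D(y,Q_0)+L_k\big)\Big]\Big),\qquad y\le x .
\end{equation}

(b) $EV=V^*$ with $c^2=1$, whether finite or infinite.

(c) $V<\infty$ almost surely if and only if $\mathcal I_0<\infty$. For $p>0$, $EV^p<\infty$ if and only if $ES^{p+1}+\mathcal I_p<\infty$.

(d) If $EL_{K-1}<\infty$, there is a unique stationary distribution on states with finitely many users, and its workload has the law of $V$.
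\end{thm}

\subsection{Special Cases}

1) \emph{The model of \cite{KC}.} That paper leaves out the remaining work of the user in service. Each user contributes $S^2/2$ to the time integral of this quantity, so by Lemma \ref{L1}(ii) below its long-run mean is $\lambda ES^2/2$. For Poisson arrivals the mean workload of the waiting users is therefore
\begin{equation}\label{waiting}
\frac{\rho\lambda ES^2}{2(1-\rho)}+\frac{\rho r}2+\frac\lambda{1-\rho}\left(\int f\,d\varrho+E\Lambda\right).
\end{equation}
In the notation of \cite{KC}, $r=|\mathcal C|/\alpha$, service $k$ is requested with probability $\hat\epsilon_k$, and it then has moments $\bar b_k$ and $\bar b_k^{(2)}$. Take $L_{j+1}-L_j\in[0,r)$. Writing $[q,y)$ for the forward arc, we have
\begin{gather*}
ES^2=\sum_k\hat\epsilon_k\bar b^{(2)}_k+2\sum_{l<k}\hat\epsilon_k\bar b_l\bar b_k,\qquad
\int f\,d\varrho=E\Big[S\int_0^r\varrho([Q_0,y))\,dy\Big],\\
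E\Lambda=E\sum_{j<K-1}(L_{j+1}-L_j)\sum_{k>j}B_k .
\end{gather*}
Substitution in \eqref{waiting} gives the five terms of \cite[Theorem 1]{KC}, except that the cross term is printed there with $\hat\epsilon_l$ instead of $\hat\epsilon_k$. The change is needed: when $\epsilon_1=0$ nobody is rerouted, yet the printed expression depends on $\bar b_1$. The corrected formula holds whenever $\rho<1$ and the second moments are finite.

\medskip
2) \emph{Batches without rerouting.} Let $K=1$, and let $Q_0$ be atomless and independent of $B_0$. Then $\int f\,d\varrho=\rho br/2$ and $V^*=(\sigma^2+\rho r)/(2(1-\rho))$. For batch Poisson arrivals this agrees with \cite[Lemma 3]{EABR}.

\medskip
3) \emph{The bound $b\|H_0\|_\infty$ is attained at every load.} Take one entry point, $K=1$, $B_0=b$, and arrivals with period $r+b$ and uniform phase. Then $\rho=b/(r+b)$, $\|H_0\|_\infty=1/2$ and $V^*=b/2+\rho b/2$. There is a stationary regime in which each user arrives just as the previous one enters service. In it $EV_0=b+\rho b/2=V^*+b/2$.

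\medskip
4) \emph{Rerouting alone can make the mean infinite.} Take Poisson arrivals, $\rho<1$, $L_k=kr$ and $P(K>n)\sim n^{-5/4}$. Let the last service have length $\sqrt K$ and the others length zero. Then $ES^2=EK<\infty$ and a stationary distribution exists. By Theorem \ref{T3}, $EV^p<\infty$ only for $p<1/2$.

\section{Application: Ferry with Retransmissions}\label{S3}

A message appears at a uniform point of the ferry path. Its destination lies a distance $\Delta\in(0,r]$ further on. The upload and every download attempt take the same random time $B$. An attempt succeeds with probability $s>0$ and is otherwise repeated one cycle later. The source, $\Delta$, $B$ and the outcomes of the attempts are independent, and $EB^2<\infty$.

If $G$ is the geometric number of attempts, then $S=(1+G)B$ and $\Lambda=B(G\Delta+rG(G-1)/2)$. The measure $\varrho$ is uniform. Hence, for $\rho<1$,
\[
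V^*=\frac{\sigma^2+\rho r}{2(1-\rho)}+\frac{\lambda EB}{1-\rho}\left(\frac{E\Delta}{s}+\frac{r(1-s)}{s^2}\right),
\]
with $b=(1+1/s)EB$ and $ES^2=(1+1/s+2/s^2)EB^2$. This is exact for batch Poisson traffic. For periodic or Erlang traffic the error is at most $b$.

\section{Application: Distributed Waste Collector}\label{S4}

Let $r=1$. Waste appears at a point with continuous distribution function $F_Q$. It is picked up in a fixed time $b_0>0$ and discarded at the point $x$ in a fixed time $b_1$. Put $\ell(x)=ED(Q_0,x)=x-EQ_0+1-F_Q(x)$. Then $E\Lambda=b_1\ell(x)$ and $\int f\,d\varrho=\rho b_0/2+\rho b_1(1-\ell(x))$, so
\[
V^*=\lambda b_1\,(x-F_Q(x))+\text{terms not depending on }x .
\]
The rule of \cite{KC}, which minimizes $x-F_Q(x)$, is therefore optimal for batch Poisson arrivals at every $\rho<1$. Under (A) it is within $2b\|H_0\|_\infty$ of optimal. For a MAP, Theorem \ref{T2} shows that the display gives the difference between any two fixed collection points with an error tending to zero as $\rho\uparrow1$.

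\section{Proof of Theorem \ref{T1}}\label{S5}

The proof has three steps. We first show that the work present at time $t$ is negligible. We then compute the integral of the workload over the travel periods in two ways: from the square of the workload, and user by user. Both expressions contain the same unknown term, which cancels in the final step.

Let $\F_t$ be generated by $\G_t$ and the itineraries of the users who have arrived by time $t$, with the usual augmentation. Put $W_t=\sum_{n\le N_t}S_n$. Then
\begin{equation}\label{balance}
V_t=W_t-t+X_t .
\end{equation}
The process
\[
\tilde M_t:=\sum_{n\le N_t}(S_n-b)+bM_t=W_t-\rho t+b(H_t-H_0)
\]
is an $(\F_t)$-martingale with stationary increments. If $ES^2<\infty$, its two summands are uncorrelated and $E\tilde M_t^2=\sigma^2t$.

\subsection{Boundary terms}

\begin{lemma}\label{L1}
Let $\rho<1$.

(i) $V_t/t\to0$ and $X_t/t\to1-\rho$, almost surely and in $L^1$.

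(ii) If $\eta(\xi)\ge0$ is integrable, the sum of $\eta(\xi_n)$ over the users present at time $t$ has mean $o(t)$.

(iii) If $ES^2+E\Lambda<\infty$, then $EV_t^2=o(t)$.
\end{lemma}

\begin{proof}
Fix $a\in(\rho,1)$ and let $U_t=\sup_{0\le s\le s'\le t}(W_{s'}-W_s-a(s'-s))$. We claim that for every $u\ge0$
\begin{equation}\label{record}
\max_{s\le t}V_s\le\frac{U_t+u+2r}{1-a}+\sum_{n\le N_t}R_n(u).
\end{equation}
Let the maximum be attained at $s'$. Choose $s\le s'$ with $X_{s'}-X_s=u+2r$, or $s=0$ if there is no such time. Put $w=W_{s'}-W_s$. Since $V_{s'}\ge V_s$, \eqref{balance} gives $s'-s\le w+u+2r$. Hence
\[
w\le U_t+a(s'-s)\le U_t+aw+u+2r .
\]
If $T_n\le s$, the services of user $n$ with lag at most $u$ are booked no further than $X_s+r+u<X_{s'}$. So this user has at most $R_n(u)$ work left at time $s'$. This proves \eqref{record}.

(i) Almost surely $W_t/t\to\rho$, so $U_t\le2\sup_{s\le t}|W_s-\rho s|=o(t)$. By \eqref{record}, $\limsup V_t/t\le\lambda ER(u)$, which tends to $0$ as $u\to\infty$. Now use \eqref{balance}. The ratio $X_t/t$ is bounded, and $EV_t=EX_t-(1-\rho)t$, so both limits hold in $L^1$.

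(ii) Fix $u>0$ and $\delta\in(0,1)$. By (i), $X_t-X_{(1-\delta)t}>u+r$ for large $t$. Every user present then has $T_n>(1-\delta)t$ or has last lag greater than $u$. The upper limit of the sum divided by $t$ is thus at most $\lambda\delta E\eta+\lambda E[\eta;L_{K-1}>u]$, and so it is zero. The ratio is dominated by $t^{-1}\sum_{n\le N_t}\eta(\xi_n)$, which converges in $L^1$.

(iii) Since $ER(u)$ is nonincreasing and integrable, $uER(u)\to0$. Also $E[R(u)^2]\to0$. With $u=\delta\sqrt t$ we get
\[
E\Big(\sum_{n\le N_t}R_n(u)\Big)^2\le\lambda t\,E[R(u)^2]+EN_t^2\,(ER(u))^2=o(t),
\]
because $EN_t^2=O(t^2)$. Appendix A shows that $EU_t^2=o(t)$. Hence \eqref{record} gives $\limsup\|V_t\|_2/\sqrt t\le\delta/(1-a)$ for every $\delta>0$.
\end{proof}

\subsection{Workload during travel}
Assume the conditions of part (b).

\medskip\noindent\underline{\bf First expression:}
Let $Z_t=V_t+bH_t$. By \eqref{balance},
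\begin{equation}\label{Z}
Z_t=Z_0+\tilde M_t+X_t-(1-\rho)t .
\end{equation}
Therefore
\[
Z_t^2=Z_0^2+2\int_0^tZ_{s-}\,d\tilde M_s+[\tilde M]_t+2\int_0^tZ_s\,dX_s-2(1-\rho)\int_0^tZ_s\,ds .
\]
Both $\sup_{s\le t}|Z_s|$ and $[\tilde M]_t^{1/2}$ are in $L^2$, so the stochastic integral has mean zero by the Burkholder--Davis--Gundy inequality. Lemma \ref{L1} gives $EZ_t^2=o(t)$, and $EH_s=0$. Thus
\begin{equation}\label{first}
(1-\rho)\,t\,\bar V(t)=\frac{\sigma^2t}2+E\int_0^tV_s\,dX_s+b\,E\int_0^tH_s\,dX_s+o(t).
\end{equation}

\noindent\underline{\bf Second expression:}
A service contributes to $\int V\,dX$ its duration times the distance covered while it is outstanding. Over the whole stay, user $n$ contributes $S_nD(X_{T_n},Q_{n,0})+\Lambda_n\le rS_n+\Lambda_n$. By Lemma \ref{L1}(ii), the users still present at time $t$ account for $o(t)$ in the mean. Moreover $\xi_n$ is independent of $(T_n,X_{T_n})$. Hence
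\begin{equation}\label{second}
E\int_0^tV_s\,dX_s=\lambda tE\Lambda+E\int_{(0,t]}f(X_s)\,dN_s+o(t).
\end{equation}

The process $f(X_t)$ is bounded. It is predictable because $X$ is continuous and adapted, and it is c\`adl\`ag with finite variation by \eqref{Gamma}. For such a process $A$ and a semimartingale $H$, one has $d(AH)=A\,dH+H_-\,dA$ \cite[Proposition I.4.49]{JS}. Insert $dN=dM+\lambda\,ds-dH$ and $df(X)=d\Gamma-b\,dX$. The integral against $M$ has mean zero, so
\begin{equation}\label{parts}
E\int_{(0,t]}f(X_s)\,dN_s=\lambda E\int_0^tf(X_s)\,ds+E\int_{(0,t]}H_{s-}\,d\Gamma_s-b\,E\int_0^tH_s\,dX_s+O(1).
\end{equation}

Splitting time into travel and service shows that $\int_0^tf(X_s)\,ds$ differs by at most $brV_t$ from
\[
\int_0^{X_t}f(x)\,dx+\sum_{n\le N_t}\sum_kB_{n,k}f(Q_{n,k}).
\]
The average of $f$ over the circle is $br/2$. By Lemma \ref{L1}(i),
\begin{equation}\label{occupation}
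E\int_0^tf(X_s)\,ds=t\Big((1-\rho)\frac{br}2+\int f\,d\varrho\Big)+o(t).
\end{equation}

\subsection{Final Step}

\noindent\underline{\bf Part (b):}
Substitute \eqref{second}--\eqref{occupation} in \eqref{first}. The two terms $bE\int H\,dX$ cancel, and we obtain \eqref{identity}.

Let $H_j^*$ be the supremum of $|H|$ over the time interval $[jr,(j+1)r]$, and let $g_j$ be the increase of $\Gamma$ over this interval. The server covers at most one tour in that time, so $g_j\le br$. Sum over $0\le j<\lceil t/r\rceil$. By \eqref{Gamma} and Lemma \ref{L1}, $E\sum g_j=b(1-\rho)t+o(t)$. For $p<\infty$, H\"older's inequality gives
\[
E\sum_jH_j^*g_j\le\big(\lceil t/r\rceil\,br\,E(H^*)^p\big)^{1/p}\big(b(1-\rho)t+o(t)\big)^{1-1/p}.
\]
Dividing by $(1-\rho)t$ proves \eqref{bound}. For $p=\infty$ use $H_j^*\le\|H^*\|_\infty=\|H_0\|_\infty$.

\medskip\noindent\underline{\bf Part (a):}
Suppose first that $\rho<1$. A user who has left has contributed at least $S^2/2$ to $\int V_s\,ds$ during that user's own services, and at least $\Lambda$ during travel. Lemma \ref{L1}(ii) gives $\liminf\bar V(t)\ge\lambda E\min(S^2/2+\Lambda,m)$ for every $m$. Let $m\to\infty$.

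If $\rho\ge1$, then $EV_t\ge EX_t$ by \eqref{balance}, so it suffices to show that $X_t\to\infty$ almost surely. Cut the circle at finitely many points so that each remaining open arc $A$ has $\lambda\mu(A)<1$. Suppose that after some time $s$ the server never reaches the next cut. It then serves only work present at time $s$ and work of users entering in one arc $A$. Consequently
\[
t-s\le r+V_s+\sum_{n\le N_t}S_n1\{Q_{n,0}\in A\}\quad\text{for all }t>s,
\]
which contradicts the law of large numbers.

\medskip\noindent\underline{\bf Part (c):}
Take $X_0\in[0,r)$. Condition on an event in $\G_0$, of positive probability, on which $V_0$ and the distance to the furthest initial booking are bounded by a constant. Write $E'$ for the conditional expectation, and repeat the proof of (b).

The initial state adds only bounded terms to \eqref{balance}, \eqref{record}, \eqref{second} and \eqref{occupation}. Martingales remain martingales, and the new itineraries keep their law and independence. The upper estimates in Lemma \ref{L1} persist because the conditional measure has a bounded density. The $L^1$ ergodic theorem, applied to $N$, $[M]$ and $\int H\,ds$, gives
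\[
E'N_t=\lambda t+o(t),\qquad E'\tilde M_t^2=\sigma^2t+o(t),\qquad E'\int_0^tH_s\,ds=o(t).
\]
So \eqref{identity} holds under $E'$. By ergodicity its left side tends to $EV_0\in[0,\infty]$. The integral $\int H_-\,d\Gamma$ has integrable stationary ergodic increments, so the correction term has the same finite limit under $E'$ and $E$. This proves \eqref{identity}, and \eqref{bound} follows as before. \hfill$\Box$

\section{Proof of Theorem \ref{T2}}\label{S6}

The correction in \eqref{identity} samples $H$ when the server reaches an entry point. We show that in heavy traffic this instant is usually fixed long in advance, so that the phase has time to mix. The steps are to bound crossing times, to show that most cycles are long, and to deduce that every arc which receives users is crossed slowly.

Let $\eps=1-\rho\le1/2$ and $\bar\lambda=\max_i\lambda_i$. The letter $\kappa$ denotes constants that do not depend on $\rho$. Put $\tau(x)=\inf\{t:X_t\ge x\}$ and $\tau_j=\tau(jr)$. For nonnegative variables $a_j$ define the average over cycles
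\[
\av(a_j)=\limsup_{n\to\infty}\frac1n\sum_{j<n}Ea_j .
\]
Events are identified with their indicators, and finitely many undefined terms are ignored. For $s<\tau(x)$ define the \emph{forecast}
\[
\Pi_s(x)=x-X_s+\text{work outstanding at time $s$ and booked strictly before $x$}.
\]
It decreases at rate one, has only upward jumps, and tends to $0$ as $s\uparrow\tau(x)$.

\subsection{Crossing times}

\begin{lemma}\label{L2}
For each $\ell$ there is $\kappa_\ell$ such that, for every $x$ and every finite stopping time $\gamma$ with $x-\ell\le X_\gamma<x$,
\[
E[(\tau(x)-\gamma)^2\mid\F_\gamma]\le\kappa_\ell\,(1+\Pi_\gamma(x))^2 .
\]
\end{lemma}

\begin{proof}
Cut the circle at finitely many points so that each open arc $A$ has $\bar\lambda E[S^\circ;Q_0\in A]\le1/2$. Lift the cuts to the line and add $x$ to them. Let $\delta$ be the time needed to reach the first cut strictly beyond $X_\gamma$.

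New users can book work before this cut only if they enter in one particular open arc. The work of such users arriving in $(\gamma,\gamma+s]$ is at most $s/2+m_s$, where $m$ is a martingale with $m_0=0$ and $\langle m\rangle_s\le\kappa s$. Thus
\[
\delta\wedge n\le\Pi_\gamma(x)+(\delta\wedge n)/2+m_{\delta\wedge n}.
\]
Writing $\|\cdot\|$ for the $L^2$ norm given $\F_\gamma$, we get $\|\delta\wedge n\|\le2\Pi_\gamma(x)+\kappa\|\delta\wedge n\|^{1/2}$. Hence $\|\delta\|\le\kappa(1+\Pi_\gamma(x))$.

During this time the forecast grows by at most $W_{\gamma+\delta}-W_\gamma$, whose norm is at most $\kappa(\|\delta\|+\|\delta\|^{1/2})\le\kappa(1+\Pi_\gamma(x))$. Repeat the argument at each cut up to $x$. The number of repetitions is bounded in terms of $\ell$.
\end{proof}

\subsection{Long cycles}

\begin{lemma}\label{L3}
For every $\eta>0$ there are $\delta>0$ and an integer $m$ such that, for all small $\eps$,
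\[
\av(\tau_{j+m}-\tau_j\le\delta/\eps)\le2\eta .
\]
\end{lemma}

\begin{proof}
Put $a_0=1+\|h\|_\infty/\lambda$ and $z_j=Z_{\tau_j}+a_0$, so that $1+V_{\tau_j}\le z_j\le V_{\tau_j}+2a_0$. Let $C_j=\tau_{j+1}-\tau_j$, and let $E_j$ denote expectation given $\F_{\tau_j}$. For a MAP, $\langle\tilde M\rangle$ has a bounded density. By \eqref{Z} and Lemma \ref{L2},
\begin{equation}\label{step}
z_{j+1}-z_j=r-\eps C_j+d_j,\qquad E_jC_j^2\le\kappa z_j^2,\quad E_jd_j=0,\quad E_jd_j^2\le\kappa z_j,
\end{equation}
where $d_j=\tilde M_{\tau_{j+1}}-\tilde M_{\tau_j}$. All these variables are square integrable, by induction. Summing gives $\eps E\tau_n\le nr+2a_0$.

Let $V_j^u$ be the work outstanding at time $\tau_j$ and booked at or beyond $jr+u$. A service with lag $L_k$ is outstanding at no more than $2+L_k/r$ of the times $\tau_j$. It counts in some $V_j^u$ only if $r+L_k\ge u$. Therefore
\[
E\sum_{j<n}V_j^u\le\bar\lambda\,e(u)\,E\tau_n,\qquad e(u):=E\sum_kB_k^\circ(2+L_k/r)1\{r+L_k\ge u\}.
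\]
Here $e(0)<\infty$ and $e(u)\to0$ as $u\to\infty$. It follows that
\begin{equation}\label{far}
\av(\eps V_j^u)\le\kappa e(u),\qquad \av(\eps z_j)\le\kappa .
\end{equation}

To bound $z_j$ from below we use the bounded function $g(v)=\int_0^v\log^+(1/(\eps w))\,dw$. Since $g''(v)\ge-1/v$ almost everywhere, for all $v,w>0$
\[
g(w)-g(v)-g'(v)(w-v)\ge-\big(w\log(w/v)-w+v\big)\ge-\frac{(w-v)^2}{v}.
\]
Also $0\le\eps vg'(v)\le1$. Hence \eqref{step} and $z_j\ge1$ give
\[
E_jg(z_{j+1})-g(z_j)\ge r\,g'(z_j)-\kappa(1+\eps^2z_j).
\]
Take expectations, sum over $j$, and use \eqref{far}. As $g$ is bounded, we obtain
\[
\av\big(\log^+(1/(\eps z_j))\big)\le\kappa .
\]

By Markov's inequality we can choose $\delta$ such that $\av(\eps z_j\le3\delta)\le\eta$. By \eqref{far} we can then choose $m$ such that $\av(\eps V_j^{mr}>\delta)\le\eta$. Neither choice depends on $\eps$. Suppose that $2a_0\eps\le\delta$ and that neither event occurs. Then at time $\tau_j$ more than $\delta/\eps$ work is outstanding in $[jr,(j+m)r)$, and all of it is done by time $\tau_{j+m}$.
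\end{proof}

Let $\Theta(I)$ be the total time that the server spends in $I\subset\mathbb R$. The event $Q_0\in I$ is read modulo $r$.

\begin{lemma}\label{L4}
Let $I=[y,x)$ have length at most $r$, and suppose that $P(Q_0\in I)>0$. For every $T$, $\av(\Theta(I+jr)\le T)\to0$ as $\eps\to0$.
\end{lemma}

\begin{proof}
The strong Markov property, the law of large numbers and $B_0\ge B_0^\circ/2>0$ give the following fact.
\begin{quote}
$(*)$ Given a set $A$ with $P(Q_0\in A)>0$ and numbers $v,\eta'>0$, there is $v'$ with this property. For every $\eps$ and every finite stopping time $\gamma$, with probability at least $1-\eta'$, the first services of the users who enter in $A$ during $(\gamma,\gamma+v')$ total more than $v$.
\end{quote}
We may shrink $I$, and translate it by a multiple of $r$. If $I$ contains an atom of $Q_0$, replace it by that point. Otherwise shrink it so that both $I$ and $I'=[x,y+r)$ have positive probability. Arrange that $I\subset[0,2r)$, and write $\Theta_i=\Theta(I+ir)$.

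In the first case, users entering in $I$ while the server stands at $I+ir$ book their first service at $I+(i+1)r$. In the second case, users entering in $I'$ while the server is in $I+ir$ book it in $I'+ir$. Likewise, users entering in $I$ while the server is in $I'+ir$ book it in $I+(i+1)r$. One or two applications of $(*)$ show that for all $v,\eta'>0$ there is $v'\ge v$ such that
\begin{equation}\label{propagate}
P(\Theta_i>v',\ \Theta_{i+1}\le v)\le\eta'\qquad\text{for all $i\ge0$ and all $\eps$.}
\end{equation}

Fix $\eta>0$, take $m$ and $\delta$ from Lemma \ref{L3}, and put $\eta'=\eta/(m+2)$. Starting from $v_0=T$, use \eqref{propagate} to define $v_{l+1}=v_l'$ for $l\le m$. Users entering in $I$ during $(\tau_j,\tau_{j+m})$ book their first service in one of the $m+2$ sets $I+ir$ with $j-1\le i\le j+m$.

Apply $(*)$ at time $\tau_j$ with $v=(m+2)v_{m+1}$, and call the resulting duration $T'$. If $\tau_{j+m}-\tau_j>T'$, then outside an event of probability $\eta'$ one of these $\Theta_i$ exceeds $v_{m+1}$. Outside $m+1$ further events of the form \eqref{propagate}, this forces $\Theta_{j+m}>T$. Hence
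\[
P(\tau_{j+m}-\tau_j>T',\ \Theta_{j+m}\le T)\le\eta\qquad(j\ge1).
\]
For small $\eps$ we have $\delta/\eps>T'$, and Lemma \ref{L3} gives $\av(\Theta_j\le T)\le3\eta$.
\end{proof}

\subsection{Final Step}
Fix $q\in(0,r]$, $T>0$ and $\delta\in(0,1)$. Let
\[
y^*=\sup\{y<q:P(Q_0\in(y,q))>\delta\}.
\]
Then $q-r\le y^*<q$. Moreover $P(Q_0\in(y^*,q))\le\delta$, while $I=[y^*,q)$ has probability at least $\delta$.

For $x_j=q+jr>T$, let $\gamma_j$ be the first time at which $\Pi_s(x_j)\le T$. The forecast has no downward jumps, so $\Pi_{\gamma_j}(x_j)=T$ and $x_j-T\le X_{\gamma_j}<x_j$. If $X_{\gamma_j}<y^*+jr$, then $\Theta(I+jr)\le\tau(x_j)-\gamma_j$. By Lemma \ref{L2}, for every $v>0$,
\[
\av(X_{\gamma_j}<y^*+jr)\le\av(\Theta(I+jr)\le v)+\kappa_T(1+T)^2/v^2 .
\]
Lemma \ref{L4} shows that the left side tends to $0$ as $\eps\to0$.

The probability that some user enters in $(y^*,q)$ during $(\gamma_j,\gamma_j+T]$ is at most $\bar\lambda T\delta$. If none does and $X_{\gamma_j}\ge y^*+jr$, the forecast does not jump again, and so $\tau(x_j)=\gamma_j+T$. Define
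\[
\beta_\eps(q)=\limsup_{n\to\infty}\frac1n\sum_{j<n}\big|EH_{\tau(q+jr)-}\big|\le\|h\|_\infty .
\]
The strong Markov property at $\gamma_j$ yields
\[
\limsup_{\eps\to0}\beta_\eps(q)\le\max_i\big|E[h(J_T)\mid J_0=i]\big|+2\|h\|_\infty\bar\lambda T\delta .
\]
Let $\delta\to0$ and then $T\to\infty$. Since $h$ is centered, $\beta_\eps(q)\to0$ for every $q$.

By \eqref{Gamma}, the correction term in \eqref{identity} equals
\[
\frac r{\eps t}\int\mu(dq)\ E\sum_{j\ge0}1\{q+jr\le X_t\}\,H_{\tau(q+jr)-}.
\]
For fixed $\eps$ we have $E|X_t-\eps t|=o(t)$. So the sum may be replaced by the sum over $j<\lfloor\eps t/r\rfloor$, at a cost $o(1)$. Fatou's lemma for bounded functions gives
\[
\limsup_{t\to\infty}|\bar V(t)-V^*|\le\int\beta_\eps\,d\mu\le E[S^\circ\beta_\eps(Q_0)].
\]
This tends to zero by dominated convergence. \hfill$\Box$

\section{Proof of Theorem \ref{T3}}\label{S7}

We use two standard facts.

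\smallskip\noindent(P) Let $\Sigma$ be the sum of a function $z\ge0$ over a Poisson process of intensity $\nu$. Then $Ee^{-\theta\Sigma}=\exp(-\int(1-e^{-\theta z})\,d\nu)$, and $\Sigma<\infty$ almost surely if and only if $\int\phi_0(z)\,d\nu<\infty$ \cite[Section 3.2]{KiP}. For $p>0$, $E\Sigma^p<\infty$ if and only if $\int\phi_p(z)\,d\nu<\infty$ \cite[Theorem 25.3]{Sa}.

\smallskip\noindent(G) Let $p\ge1$, and consider a random walk with i.i.d.\ steps in $L^p$. Its value at a stopping time in $L^p$ is in $L^p$. If the drift is positive, its first passage time above $0$ is in $L^p$ \cite[Theorems 1.5.2 and 3.3.1]{Gut}.

\subsection{Families and the fixed point equation}
Call a user who arrives during travel a \emph{root}. The \emph{children} of a user are those who arrive during that user's services. A user is \emph{born} at the position of the server at the arrival time.

We may generate the arrivals from one Poisson process along the half line, used during travel, and an independent Poisson process for each service. By the strong Markov property, joining these pieces in the order of their use gives a Poisson process in time. Thus roots are born at rate $\lambda$ along the half line, and their families are independent given their birth points. Each family is a Galton--Watson tree with offspring mean $\rho$ and mean size $1/(1-\rho)$.

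For a family with root at $y$, let $\Phi_y(x)$ be the work booked strictly beyond $x$ by members born at or before $x$. The workload when the server leaves $x$ is $Y_x=\sum_{0<y\le x}\Phi_y(x)$, the sum being over roots. Extend the root process to $\mathbb R$ and put $Y_x^\infty=\sum_{y\le x}\Phi_y(x)$. By periodicity $Y_{x+nr}$ has the law of $\sum_{-nr<y\le x}\Phi_y(x)$, which increases to $Y_x^\infty$. Let $Y$ be $Y_x^\infty$ at an independent uniform point $x\in[0,r)$.

Set $\psi_x(y)=\lambda(1-Ee^{-\theta\Phi_y(x)})$ for $y\le x$, and condition on the itinerary of the root. A service booked at $z>x$ contributes the factor $e^{-\theta B_k}$ to the transform. A service booked at $z\le x$ starts a Poisson number, with mean $\lambda B_k$, of independent families at $z$. It contributes $e^{-B_k\psi_x(z)}$. This is \eqref{psi}. On bounded nonnegative functions the right side of \eqref{psi} is a contraction with constant $\rho$ in the supremum norm, so the solution is unique. By (P), the second factor in \eqref{LT} is $Ee^{-\theta Y}$.

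Compensating the jumps in \eqref{balance} gives
\[
Ee^{-\theta V_t}-1=\big(\theta-\lambda(1-Ee^{-\theta S})\big)\,E\int_0^te^{-\theta V_s}\,ds-\theta\,E\int_0^{X_t}e^{-\theta Y_x}\,dx .
\]
By Lemma \ref{L1}(i), the last expectation is $(1-\rho)t\,Ee^{-\theta Y}+o(t)$. This proves (a).

The first factor in \eqref{LT} is the Pollaczek--Khinchine transform. So $V$ is the independent sum of $Y$ and a geometric sum of variables with density $P(S>s)/b$. This geometric sum is finite and has mean $\lambda ES^2/(2(1-\rho))$. It has a finite moment of order $p>0$ exactly when $ES^{p+1}<\infty$.

\subsection{First Moment}
By periodicity and Tonelli's theorem,
\[
EY=\frac\lambda r\int_0^rE\int_y^\infty\Phi_y(x)\,dx\,dy .
\]
A member born at $z$ adds $f(z)+E\Lambda$ to the inner integral on average. The root is uniform, so its value of $f$ has mean $br/2$. The birth points modulo $r$ of the children of any member have mean measure $\varrho$, wherever that member was born. Hence
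\[
EY=\lambda\Big(\frac{br}2+\frac{\int f\,d\varrho+E\Lambda}{1-\rho}\Big),
\]
which proves (b).

\subsection{Other Moments}
A root at $y\le x$ contributes at least $R(x-y)$ to $Y_x^\infty$. The sum of these contributions has a law that does not depend on $x$. By (P), the conditions in (c) are necessary.

Conversely, assume $ES^{p+1}+\mathcal I_p<\infty$ for some $p\ge0$. Let $w_{i,j}$ be the supremum over $x\in[jr,(j+1)r)$ of the contribution of member $i$ to $\Phi_y(x)$. If this member is born at $y_i$, the contribution is zero for $x<y_i$. It is always at most $S_i$, and it is at most $R_i(x-y_i-r)$ for $x\ge y_i+r$. Since $R_i$ is nonincreasing,
\[
\sum_j\phi_p(w_{i,j})\le\zeta_i:=3\phi_p(S_i)+\frac1r\int_0^\infty\phi_p(R_i(u))\,du,\qquad E\zeta_i<\infty .
\]
Put $\Phi^*_{y,j}=\sum_iw_{i,j}$, summing over the family. Then $Y\le\sum_y\Phi^*_{y,0}$. By (P) it suffices to prove that
\[
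\int_{\mathbb R}E\phi_p(\Phi^*_{y,0})\,dy=\int_0^rE\sum_j\phi_p(\Phi^*_{y,j})\,dy
\]
is finite.

If $p\le1$, then $\phi_p$ is subadditive. The last sum is at most $\sum_i\zeta_i$, which has mean $E\zeta_1/(1-\rho)$.

If $p>1$, then $\phi_p(z)=\max(z,z^p)$. By Minkowski's inequality in $j$, the sum is at most
\[
\sum_i\zeta_i+\Big(\sum_i\zeta_i^{1/p}\Big)^p .
\]
List the family generation by generation, and let $O_i$ be the number of children of member $i$. The pairs $(\zeta_i,O_i)$ can be taken from an i.i.d.\ sequence. The family size is then the first $n$ with $\sum_{i\le n}(1-O_i)>0$. Given the itinerary, $O_i$ is Poisson with mean $\lambda S_i$, so $O_i\in L^p$. By (G), the family size is in $L^p$, and then so is $\sum_i\zeta_i^{1/p}$. This proves (c).

\subsection{Stationarity}
All bookings of a family lie within distance $\sum_i(r+L_{i,K_i-1})$ of its root. So the number of families with root in $(0,nr]$ and a booking beyond $nr$ is Poisson, with mean at most $\lambda(r+EL_{K-1})/(1-\rho)$. The probability that no user is present when the server leaves $nr$ is therefore bounded below uniformly in $n$.

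These events are regenerations. By the renewal theorem, the number of cycles between them has finite mean. The time between them also has finite mean, since $X_t/t\to1-\rho>0$. Thus a stationary distribution exists, and its workload law is the time average found in (a).

Any other initial state with finitely many users adds finitely many finite families. Using the same roots, the two systems agree beyond some point of the half line. Hence the regeneration state is reached almost surely from every such state, and the stationary distribution is unique. This proves (d). \hfill$\Box$

\section{Conclusion}
For gated mixed polling with i.i.d.\ itineraries and arrivals satisfying (A), the mean workload is finite exactly when $\rho<1$ and $ES^2+E\Lambda<\infty$. Formula \eqref{formula} is exact for batch Poisson arrivals, and its error is at most $b\|H_0\|_\infty$ in general. For a MAP with positive first service times, the error vanishes in heavy traffic. We have not obtained a rate for this convergence. Random travel times, and itineraries that depend on the arrival phase, are not covered.

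\section*{Appendix A}
We prove that $EU_t^2=o(t)$ when $ES^2<\infty$. Put $\delta=a-\rho>0$, $n=\lceil t\rceil$ and
\[
\omega_i=\sup_{i\le s\le i+1}\big(|\tilde M_s-\tilde M_i|+b|H_s|\big).
\]
From the definition of $\tilde M$,
\[
U_t\le\delta+2\max_{0\le i\le n}\omega_i+\max_{0\le i\le j\le n}\big(\tilde M_j-\tilde M_i-\delta(j-i)\big).
\]
The $\omega_i$ are identically distributed and square integrable, so $E\max_{i\le n}\omega_i^2=o(n)$.

Let $\Delta_i=\tilde M_i-\tilde M_{i-1}$ and fix $m>0$. Let $\Delta_i'$ be $\Delta_i1\{|\Delta_i|\le m\}$ minus its conditional mean given $\F_{i-1}$, and let $\Delta_i''=\Delta_i-\Delta_i'$. Both are martingale differences. By Doob's inequality,
\[
E\max_{i\le j\le n}\Big|\sum_{i<k\le j}\Delta_k''\Big|^2\le16\,n\,E[\Delta_1^2;|\Delta_1|>m].
\]
Since $|\Delta_k'|\le2m$, Azuma's inequality gives, for $z>0$ and $l\ge1$,
\[
P\Big(\sum_{i<k\le i+l}\Delta_k'>z+\delta l\Big)\le\exp\Big(-\frac{(z+\delta l)^2}{8m^2l}\Big)\le\exp\Big(-\frac{\delta z}{2m^2}\Big).
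\]
A union bound over at most $n^2$ pairs shows that $\max_{i\le j\le n}\sum_{i<k\le j}(\Delta_k'-\delta)$ has second moment $O(\log^2n)$. Hence $\limsup EU_t^2/t\le16E[\Delta_1^2;|\Delta_1|>m]$. Let $m\to\infty$. \hfill$\Box$

\end{document}
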